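# The Price of Independence in Minimax-Bayes Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case priors for reinforcement learning are usually sought among priors that are independent across state-action pairs. These do not form a convex set, so the minimax theorem does not say how adversarial they can be. We study this question for episodic tabular MDPs with known rewards and stationary transitions, where each transition row ranges over an arbitrary set of its own. Let there be $S$ states, $A$ actions and $K$ episodes of length $H$. Let $R^*$ be the minimax regret and $R^\otimes$ the largest Bayesian regret that a product prior can force. We show that $R^*\le \mathrm{poly}(S,A,H,\log K)\,(R^\otimes+1)$, and that $R^*\le (SAH)^{O(H)}\log\log (16K)\,R^\otimes$. Each factor in the second bound is separately necessary. The worst-case ratio $R^*/R^\otimes$ is $S^{\Theta(H)}$ for two actions, $H\ge4$ and $S\ge H^2$. It is $\Theta(\log\log K)$ for a fixed, sufficiently large problem size. Both upper bounds are attained by one explicit, though computationally inefficient, algorithm.

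## 1 Introduction

A Bayesian agent that learns to act in an unknown Markov decision process (MDP) needs a prior. In minimax-Bayes reinforcement learning (Buening et al., 2023), nature chooses this prior so as to maximise the agent's regret. When nature may use every prior on a finite class of MDPs, the game has a value, which equals the minimax regret.

On large classes, one optimises over priors that factorise. Buening et al. use products of Beta distributions for bandits and products of Dirichlet distributions for MDPs, and they ask whether the game still has a value for such families. One obstacle does not depend on the form of the marginals: a mixture of product priors is usually not a product prior. The hardness of a class might therefore lie in correlations that no product prior can express. We ask how much nature loses by giving up correlation, when the marginals are unrestricted.

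**Contributions.** We consider episodic tabular MDPs with known rewards and stationary transitions. The class of MDPs is a product of arbitrary sets of transition rows. We make no assumption of convexity, identifiability or regret growth.

(a) Product priors force the minimax regret up to a factor $\mathrm{poly}(S,A,H,\log K)$ and an additive term of the same size.

(b) Without an additive term, they force it up to a factor $(SAH)^{O(H)}\log\log(16K)$.

(c) Each factor in (b) is necessary. For two actions, $H\ge4$ and $S\ge H^2$, the loss can be $S^{\Omega(H)}$. For one fixed, large problem size, it can be $\Omega(\log\log K)$.

(d) For any class, whether or not it is a product, priors with at most $(SA)^H$ atoms force the minimax regret up to the factor in (b).

Section 2 gives the setting, and Section 3 relates the regret over $K$ episodes to a one-episode problem. Section 4 states the main theorems and solves that problem. Section 5 turns the solution into an algorithm, and Section 6 proves the lower bounds. Section 7 discusses related work. Two concentration lemmas are proved in the appendix.

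## 2 Setting

There are $S\ge2$ states, with at most $A$ actions in each. We index the $n\le SA$ state-action pairs by $i$. The reward $\rho(s,a)\in[0,1]$ and the initial state are known. An MDP is thus a vector $\mu=(\mu_i)_{i\le n}$ of next-state distributions, which we call *rows*.

The agent plays $K$ episodes. Each starts in the initial state and has $H$ steps. In each step, the agent acts, collects the reward and observes the next state. The true MDP lies in a known nonempty Borel class $\mathcal M$. The class is *rectangular* if $\mathcal M=\prod_i\mathcal M_i$.

### 2.1 Policies

A *rule* $d$ is a deterministic map from histories within one episode to actions. There are finitely many rules. A deterministic policy selects the rule $d_k$ for episode $k$ from the earlier episodes. A general policy $\pi$ is a mixture of deterministic ones.

A *path* is a sequence $\omega=(s_1,a_1,\dots,s_h,a_h)$ with $1\le h\le H$ that starts in the initial state. We write $i(\omega)$ for its last pair, and $P_\mu(\omega)$ for the product of its $h-1$ transition probabilities. We write $\omega\sim d$ if $d$ selects all the actions along $\omega$. An episode played with $d$ then begins with $\omega$ with probability $P_\mu(\omega)\mathbb 1\{\omega\sim d\}$. The number of paths is $Q\le(SA)^H$.

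### 2.2 Utility and beliefs

The expected utility $U(d,\mu)$ of one episode is a polynomial in $\mu$ of degree at most $H$. The *gap* of a rule is $g(d,\mu)=\max_{d'}U(d',\mu)-U(d,\mu)$. The regret, the Bayesian regret and the optimal Bayesian regret are
$$R(\pi,\mu)=\mathbb E^\pi_\mu\sum_{k=1}^K g(d_k,\mu),\qquad L(\pi,\beta)=\mathbb E_{\mu\sim\beta}R(\pi,\mu),\qquad L^*(\beta)=\min_\pi L(\pi,\beta).$$
We compare the minimax regret with two restricted values:
$$R^*=\inf_\pi\sup_{\mu\in\mathcal M}R(\pi,\mu),\qquad R^\otimes=\sup_{\beta=\otimes_i\beta_i}L^*(\beta),\qquad R^{(N)}=\sup_{|\operatorname{supp}\beta|\le N}L^*(\beta).$$
All priors are on $\mathcal M$, so both restricted values are at most $R^*$.

**Definition 1 (Price of independence).** $\mathrm{PoI}(S,A,H,K)$ is the least $C$ such that $R^*\le CR^\otimes$ for every problem with a rectangular class, at most $S$ states, at most $A$ actions per state and $K$ episodes of length $H$.

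Dirac priors are product priors. Hence $R^*$ and $R^\otimes$ are the upper and lower values of the game in which nature must use a product prior. The price is the worst multiplicative duality gap of that game.

## 3 Properties of the regret

We start from the standard performance difference identity, written over paths.

**Fact 1.** Let $V^*_h$ and $Q^*_h$ be the optimal value functions of $\mu$. For a path of length $h$, put $t_\omega(\mu)=P_\mu(\omega)\,[V^*_h(s_h)-Q^*_h(s_h,a_h)]\ge0$. Then $g(d,\mu)=\sum_{\omega\sim d}t_\omega(\mu)$.

**Definition 2 (Data, divergence and progress).** A *data set* is a table of transition counts $N_i(s')$. Let $N_i=\sum_{s'}N_i(s')$ and $\bar N_i=\max(N_i,1)$. Let $\hat\mu_i$ be the empirical row, taken to be uniform when $N_i=0$. Define
$$D_i(\mu_i)=N_i\,\mathrm{KL}(\hat\mu_i\|\mu_i),\qquad D(\mu)=\sum_iD_i(\mu_i),\qquad \varphi(d)=\frac1K+\sum_{\omega\sim d}\frac{P_{\hat\mu}(\omega)}{\bar N_{i(\omega)}},$$
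where $D_i=0$ if $N_i=0$.

The weight $e^{-D(\mu)}$ is the likelihood of $\mu$ relative to that of $\hat\mu$. The progress $\varphi(d)$ adds the fraction of time that one episode uses to the relative amount of new data that it is expected to bring. Until the end of Section 4, the data set is fixed and arbitrary.

The first lemma says that a prior with small Bayesian regret always offers a cheap way to make progress.

**Lemma 1.** For every prior $\beta$ and every $\varepsilon\in(0,1]$, there is a rule $d$ with
$$\mathbb E_\beta\big[e^{-\varepsilon D(\mu)}g(d,\mu)\big]\le\frac{600\,n^2S}{\varepsilon}\,L^*(\beta)\,\varphi(d).$$

*Proof.* Let $\pi$ be a deterministic Bayes-optimal policy for $\beta$. Run it from scratch in the MDP $\hat\mu$, which need not belong to $\mathcal M$. The transitions from pair $i$ are read from an i.i.d. sequence drawn in advance.

Put $\lambda=\varepsilon/(33n^2S)$ and $b_i=\lfloor\lambda N_i\rfloor$. Let $\kappa\ge1$ be the last episode at whose start every pair $i$ has been used at most $b_i$ times. Lemma 8 in the appendix gives an event $E$ of probability at least $7/8$ with the following property. On $E$, for every $\mu$ and every $k\le\kappa$, the likelihood ratio of $\mu$ to $\hat\mu$ before episode $k$ is at least $e^{-1-\varepsilon D(\mu)}$. Gaps are nonnegative, so a change of measure gives
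$$R(\pi,\mu)\ge e^{-1}\,\mathbb E^\pi_{\hat\mu}\Big[\mathbb 1_E\sum_{k\le\kappa}e^{-\varepsilon D(\mu)}g(d_k,\mu)\Big].\tag{1}$$

Let $Y_k=1/K+\sum_i v_{k,i}/(b_i+1)$, where $v_{k,i}$ counts the visits to $i$ in episode $k$. Either $\kappa=K$ or some budget is exceeded in episode $\kappa$. In both cases $\sum_{k\le\kappa}Y_k\ge1$. Let $y_k$ be the mean of $Y_k$ given the earlier episodes. Since $b_i+1\ge\lambda\bar N_i$, we have $y_k\le\varphi(d_k)/\lambda$. Markov's inequality gives
$$\mathbb P\Big(\sum_{k\le\kappa}y_k\le\tfrac14\Big)\le\mathbb E\sum_{k\le K}Y_k\,\mathbb 1\Big\{\sum_{j\le k}y_j\le\tfrac14\Big\}\le\tfrac14 .$$
So with probability at least $5/8$, the event $E$ holds and $\sum_{k\le\kappa}\varphi(d_k)\ge\lambda/4$. Averaging (1) over $\beta$ yields
$$L^*(\beta)\ge\frac{5\lambda}{32e}\,\min_d\frac{\mathbb E_\beta[e^{-\varepsilon D}g(d,\cdot)]}{\varphi(d)}.\qquad∎$$

We need to replace the average in Lemma 1 by a supremum. One way is to place an atom on a worst case for each path.

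**Lemma 2.** Let $\mathcal M$ be finite, and let $\mu^\omega$ maximise $e^{-\varepsilon D}t_\omega$ over $\mathcal M$. If $\beta$ gives mass at least $p$ to each $\mu^\omega$, then every rule satisfies
$$\max_{\mu\in\mathcal M}e^{-\varepsilon D(\mu)}g(d,\mu)\le p^{-1}\,\mathbb E_\beta\big[e^{-\varepsilon D}g(d,\cdot)\big].$$

*Proof.* For each path, $\max e^{-\varepsilon D}t_\omega\le p^{-1}\mathbb E_\beta[e^{-\varepsilon D}t_\omega]$. Sum over $\omega\sim d$ and use Fact 1. ∎

A product prior may only achieve a $p$ that is exponentially small in $n$. We can afford this loss only for MDPs of very low likelihood. For the others we use the polynomial form of the utility.

We rely on the theorem of Kiefer and Wolfowitz (1960). For any $m$-dimensional space of real functions on a finite set, there is a probability measure $\sigma$ such that $\max f^2\le m\,\mathbb E_\sigma f^2$ for every $f$ in the space.

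**Lemma 3.** Let $B=\prod_iB_i$ be a product of finite nonempty sets of rows, and let $r\ge1$. There are probability measures $\sigma_i$ on $B_i$ with the following property. If $\nu=\otimes_i\nu_i$ is a prior on $B$ with $\nu_i\ge\sigma_i/(2n)$ for all $i$, then every polynomial $f$ of degree at most $r$ satisfies
$$\max_B|f|\le\Gamma_r\,\mathbb E_\nu|f|,\qquad\Gamma_r=(2n^2S^2r)^r.$$

*Proof.* Let $\mathcal F_{i,j}$ be the space of polynomial functions of degree at most $j$ on $B_i$. The entries of a row sum to one, so the monomials of degree exactly $j$ span this space, and its dimension is at most $S^j$. Let $\sigma_i$ be the average of the Kiefer–Wolfowitz measures for $j=1,\dots,r$. For $p\in\mathcal F_{i,j}$ and $0\le j\le r$, we obtain
$$\max p^2\le(2nrS)^j\,\mathbb E_{\nu_i}p^2.$$

Choose a $\nu_i$-orthonormal basis of $\mathcal F_{i,r}$ adapted to the chain $\mathcal F_{i,0}\subseteq\dots\subseteq\mathcal F_{i,r}$. Consider the products of one basis element per row that have total degree at most $r$. They are $\nu$-orthonormal, and they span the polynomials of degree at most $r$ on $B$. That space has dimension at most $(nS)^r$, and the square of each product is at most $(2nrS)^r$. By Cauchy–Schwarz,
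$$\max f^2\le\Gamma_r\,\mathbb E_\nu f^2\le\Gamma_r\max|f|\cdot\mathbb E_\nu|f|.\qquad∎$$

Taking $r=H$ costs a factor exponential in $H$. We can take $r=1$ instead at an additive cost, because the utility is nearly affine around $\hat\mu$.

**Lemma 4.** For each rule $d$, there is an affine function $U_{\rm lin}(d,\cdot)$ with the following property. If $\ell\ge2$ and $D_i(\mu_i)\le\ell$ for all $i$, then $|U(d,\mu)-U_{\rm lin}(d,\mu)|\le3H^3\ell\,\varphi(d)$.

*Proof.* Let $W_\mu(\omega,s')\in[0,H]$ be the expected remaining reward of $d$ after the history $(\omega,s')$. Telescoping over the steps gives
$$U(d,\mu)=U(d,\hat\mu)+\sum_{\omega\sim d}P_{\hat\mu}(\omega)\,\big\langle\mu_{i(\omega)}-\hat\mu_{i(\omega)},\,W_\mu(\omega,\cdot)\big\rangle.\tag{2}$$
Define $U_{\rm lin}$ by replacing $W_\mu$ with $W_{\hat\mu}$ in (2), and put $\Delta=W_\mu-W_{\hat\mu}$.

Let $\eta_i=\sum_{s'}(\sqrt{\mu_i(s')}-\sqrt{\hat\mu_i(s')})^2$. This is at most $\min\{2,\mathrm{KL}(\hat\mu_i\|\mu_i)\}\le\ell/\bar N_i$. Hence $X=\sum_{\omega\sim d}P_{\hat\mu}(\omega)\eta_{i(\omega)}$ is at most $\ell\varphi(d)$. Writing $\mu_i-\hat\mu_i=2\sqrt{\hat\mu_i}(\sqrt{\mu_i}-\sqrt{\hat\mu_i})+(\sqrt{\mu_i}-\sqrt{\hat\mu_i})^2$, we get
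$$|\langle\mu_i-\hat\mu_i,\Delta\rangle|\le2\sqrt{\eta_i\langle\hat\mu_i,\Delta^2\rangle}+H\eta_i\le2H\eta_i+\langle\hat\mu_i,\Delta^2\rangle/H.$$

The total variation distance between $\mu_i$ and $\hat\mu_i$ is at most $\sqrt{\eta_i}$. Applying (2) from the history $(\omega,s')$ therefore bounds $|\Delta(\omega,s')|$ by $H$ times the expected sum of $\sqrt{\eta_i}$ over the later steps under $\hat\mu$. By Cauchy–Schwarz, the mean of $\Delta^2$ under $\hat\mu$ is at most $H^3X$ at each step. Summing over the $H$ steps bounds the error by $2HX+H^3X\le3H^3X$. ∎

## 4 Minimax theorems

Write $\Lambda_K=\ln\ln(16K)\ge1$. The constants $c$, $c'$, $H_0$ and $K_0$ below are positive and absolute.

**Theorem 1.** For every rectangular class in the setting of Section 2, and all $H,K\ge1$,

(a) $R^*\le(SAH)^{c}\,\ln(2K)\,\Lambda_K\,(R^\otimes+1)$;

(b) $R^*\le(SAH)^{cH}\,\Lambda_K\,R^\otimes$.

The worst-case regret of Algorithm 1 satisfies both bounds.

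**Theorem 2.** Let $A\ge2$.

(a) If $H\ge4$ and $S\ge H^2$, then $\mathrm{PoI}(S,A,H,K)\ge\frac12S^{H/28}$ for every $K$.

(b) If $H\ge H_0$, $S\ge3H$ and $K\ge K_0$, then $\mathrm{PoI}(S,A,H,K)\ge c'\ln\ln K$.

Together with Theorem 1(b), part (a) shows that the price is $S^{\Theta(H)}$ in its range, for two actions and fixed $K$. It also shows that the term $+1$ cannot be removed from Theorem 1(a). Part (b) shows that the price is $\Theta(\log\log K)$ for every fixed size in its range.

**Theorem 3.** For every class in the setting of Section 2, rectangular or not, the worst-case regret of Algorithm 1 is at most $(SAH)^{cH}\Lambda_KR^{(Q)}$. Conversely, for sizes as in Theorem 2(b) and any fixed $N$, the worst-case ratio $R^*/R^{(N)}$ is $\Omega(\log\log K)$.

The upper bounds follow from a statement about a single episode. For $\theta\in(0,1]$, define the weighted worst-case gap
$$G_\theta(d)=\sup_{\mu\in\mathcal M}e^{-\theta D(\mu)}g(d,\mu).$$

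**Lemma 5.** For every data set and every $\theta\in(0,1]$, the quantity $\theta\min_dG_\theta(d)/\varphi(d)$ is at most

(a) $(SAH)^{O(1)}(R^\otimes+1)$, if $\mathcal M$ is rectangular;

(b) $(SAH)^{O(H)}R^\otimes$, if $\mathcal M$ is rectangular;

(c) $600\,n^2SQ\,R^{(Q)}$, for any $\mathcal M$.

For (a) and (b), we centre a product prior at each plausible MDP and take a rule that is good for it. Neighbouring priors overlap, so their rules have nearly the same utility on the overlap. Lemma 3 extends this agreement to all plausible MDPs.

*Proof.* If a bound fails, then each of the finitely many rules has an MDP witnessing the failure. These witnesses lie in a finite subclass, which we can take to be rectangular in (a) and (b). Passing to that subclass does not increase $R^\otimes$ or $R^{(Q)}$. We may therefore assume that $\mathcal M$ is finite.

For (c), apply Lemmas 1 and 2 with $\varepsilon=\theta$ to the law of $\mu^\omega$, where $\omega$ is a uniformly random path.

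For (a) and (b), set
$$\ell=\frac{2n\ln(2nQ)}{\theta},\qquad\varepsilon=\frac1{n\ell}\le\frac\theta2,\qquad\alpha=\frac{600\,n^2S}{\varepsilon}R^\otimes .$$
Let $B_i=\{y\in\mathcal M_i:D_i(y)\le\ell\}$ and $B=\prod_iB_i$. Then
$$e^{-\varepsilon D}\ge e^{-1}\ \text{ on }B,\qquad e^{-\theta D}\le(2nQ)^{-n}e^{-\varepsilon D}\ \text{ on }\mathcal M\setminus B.\tag{3}$$
Take $\mu^\omega$ from Lemma 2 with this $\varepsilon$. Let $\zeta_i$ be the law of the row $\mu_i^\omega$ for a uniformly random path. If $B$ is empty, then Lemmas 1 and 2 for the prior $\otimes_i\zeta_i$, together with (3), give a rule with $G_\theta(d)\le\alpha\varphi(d)$. So assume that $B$ is nonempty.

*Step 1: local priors.* Take the measures $\sigma_i$ from Lemma 3, with $r=1$ for (a) and $r=H$ for (b). For $x\in B$, define product priors $\nu^x$ and $\beta^x$ by
$$\nu_i^x=\Big(1-\frac1{2n}\Big)\delta_{x_i}+\frac{\sigma_i}{2n},\qquad\beta_i^x=\Big(1-\frac1{2n}\Big)\nu^x_i+\frac{\zeta_i}{2n}.$$
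They satisfy $\nu^x(\{x\})\ge1/2$, $\beta^x\ge\nu^x/2$ and $\beta^x(\{\mu^\omega\})\ge(2nQ)^{-n}$. Lemma 1 gives rules $d_x$ with
$$\mathbb E_{\beta^x}\big[e^{-\varepsilon D}g(d_x,\cdot)\big]\le\alpha\,\varphi(d_x).\tag{4}$$
Choose $x^*\in B$ to maximise $\varphi(d_x)$, and write $d^*=d_{x^*}$ and $\varphi^*=\varphi(d^*)$. We bound $G_\theta(d^*)$.

*Step 2: MDPs outside $B$.* Lemma 2, (3) and (4) give $e^{-\theta D(\mu)}g(d^*,\mu)\le\alpha\varphi^*$ for all $\mu\in\mathcal M\setminus B$.

*Step 3: MDPs inside $B$.* Put $a=2e\alpha\varphi^*$. By (3) and (4), every $x\in B$ satisfies
$$\mathbb E_{\nu^x}\,g(d_x,\cdot)\le a,\qquad g(d_x,x)\le2a.$$
Suppose that $x,x'\in B$ differ only in row $j$. Let $\nu$ be $\nu^x$ with its $j$th marginal replaced by $\sigma_j$. Then $\nu\le2n\nu^x$ and $\nu\le2n\nu^{x'}$. The function $f=U(d_x,\cdot)-U(d_{x'},\cdot)$ satisfies $|f|\le g(d_x,\cdot)+g(d_{x'},\cdot)$, so $\mathbb E_\nu|f|\le4na$.

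On $B$, the function $f$ is within $\delta$ of a polynomial of degree at most $r$. Here $\delta=0$ when $r=H$. When $r=1$, Lemma 4 gives $\delta=6H^3\ell\varphi^*$. Lemma 3 applies to $\nu$ and yields
$$\max_B|f|\le\Gamma_r(4na+2\delta).$$
Any $y\in B$ can be reached from $x^*$ by changing at most $n$ rows one at a time, without leaving $B$. Therefore
$$g(d^*,y)\le g(d_y,y)+|U(d_y,y)-U(d^*,y)|\le2a+n\Gamma_r(4na+2\delta).$$
Since $\ln Q\le H\ln(SA)$, we have $\ell\le(SAH)^{O(1)}/\theta$. Substituting the values of $a$, $\delta$ and $\Gamma_r$ proves (a) and (b). ∎

**Open questions.** The examples behind Theorem 2 use the same row at several steps of an episode. We do not know whether the price is polynomial in $S$, $A$ and $H$ when each step has its own rows. We also do not know whether the factor $\ln(2K)$ in Theorem 1(a) needs to multiply $R^\otimes$.

## 5 Algorithms

Lemma 5 suggests playing the rule with the smallest weighted gap per unit of progress. This needs no prior and no knowledge of $R^\otimes$.

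> **Algorithm 1.** Set $\theta=1/\big(8nS\ln(2nS\log_2(2KH))\big)$. For $k=1,\dots,K$:
>
> 1. Compute $G_\theta$ and $\varphi$ from the transitions observed in the earlier episodes.
> 2. Play a rule $d_k$ that minimises $G_\theta(d)/\varphi(d)$.

The algorithm optimises over all rules and all MDPs in the class. We make no claim of computational efficiency.

**Lemma 6.** Suppose that $\min_dG_\theta(d)/\varphi(d)\le\Phi$ for every data set. Then the regret of Algorithm 1 on every $\mu\in\mathcal M$ is at most $(SAH)^{O(1)}\,\Phi\,\min\{\ln(2K),Q^3\}$.

*Proof.* Let $\varphi_k$ be the value of $\varphi(d_k)$ at the start of episode $k$, and let $D^*$ be the largest value of $D(\mu)$ during the run. By the choice of $d_k$,
$$g(d_k,\mu)\le e^{\theta D^*}\Phi\,\varphi_k.\tag{5}$$
Let $F_k=\sum_{\omega\sim d_k}P_\mu(\omega)/\bar N_{i(\omega)}$, with the counts taken at the start of episode $k$. Let $M_\omega$ count the past episodes whose rule $d$ satisfied $\omega\sim d$.

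Lemma 9 in the appendix shows that $\mathbb Ee^{2\theta D^*}\le4$. It also gives a random variable $Z\ge1$, with $\mathbb EZ^4\le(SAH)^{O(1)}$, such that throughout the run
$$\hat\mu_i(s')\le(1+1/H)\mu_i(s')+HZ/\bar N_i,\tag{6}$$
$$M_\omega P_\mu(\omega)\le2N_{i(\omega)}+2Z,\tag{7}$$
$$\sum_kF_k\le2n(H+1)(1+\ln(KH))+2HZ.\tag{8}$$

We first compare $\varphi_k$ with $F_k$. For $\omega\sim d_k$, let $\hat F(\omega)\le H$ be the expected sum of $1/\bar N_i$ from the last pair of $\omega$ onwards, under $d_k$ and $\hat\mu$. Let $\omega'$ extend $\omega$ by $s'$ and the next action of $d_k$, and set $\hat F=0$ after the last step. By (6),
$$\hat F(\omega)\le\frac{1+SH^2Z}{\bar N_{i(\omega)}}+\Big(1+\frac1H\Big)\sum_{s'}\mu_{i(\omega)}(s')\hat F(\omega').$$
Backward induction gives
$$\varphi_k\le1/K+6SH^2ZF_k.\tag{9}$$
Combining (5), (8) and (9),
$$\sum_kg(d_k,\mu)\le(SAH)^{O(1)}\ln(2K)\,\Phi\,e^{\theta D^*}Z^2.\tag{10}$$

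For a bound without $\ln(2K)$, let $m_k=1+\min_{\omega\sim d_k}M_\omega\le K$, evaluated at the start of episode $k$. By (7), $m_kP_\mu(\omega)\le5Z\bar N_{i(\omega)}$ for every $\omega\sim d_k$. Thus $m_kF_k\le5QZ$, and (5) and (9) give
$$m_k\,g(d_k,\mu)\le Y:=31SH^2Q\,\Phi\,e^{\theta D^*}Z^2.$$
For any $x>0$, at most $Qx$ episodes have $m_k\le x$, since each of them increments a counter $M_\omega$ that was at most $x-1$.

Fix a path with $t_\omega(\mu)>0$. By Fact 1, every episode with $\omega\sim d_k$ has $m_k\le Y/t_\omega(\mu)$. There are therefore at most $QY/t_\omega(\mu)$ such episodes. Using Fact 1 again,
$$\sum_kg(d_k,\mu)=\sum_\omega t_\omega(\mu)\,|\{k:\omega\sim d_k\}|\le Q^2Y.\tag{11}$$
By Cauchy–Schwarz, $\mathbb E[e^{\theta D^*}Z^2]\le(SAH)^{O(1)}$. Taking expectations in (10) and (11) finishes the proof. ∎

*Proof of Theorem 1 and of the upper bound in Theorem 3.* Combine Lemmas 5 and 6, using $1/\theta\le(SAH)^{O(1)}\Lambda_K$ and $Q\le(SA)^H$. ∎

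## 6 Worst-case examples

### 6.1 From polynomials to MDPs

A *probing game* has $m$ switches. Switch $j$ has an unknown distribution $p_j$ on finitely many outcomes, which ranges over a set of its own. The game is specified by a function $f(p)$ and two sets of switches $I_1,I_2$.

In each of $K$ rounds, the agent picks $a\in\{1,2\}$. Action 1 has regret $\max(-f,0)$ and action 2 has regret $\max(f,0)$. The agent then sees the identity and one outcome of a uniformly random switch in $I_a$, or nothing if $I_a$ is empty. Write $R^*_f$ for the minimax regret of this game, and $R^\otimes_f$ for its value under priors that make the switches independent.

Give each pair of a switch and an outcome a *length* in $\{2,\dots,H\}$, with distinct lengths for the outcomes of any one switch. Repeatedly draw a uniformly random switch and one of its outcomes. Let $u_t(p)$ be the probability that $t$ is a partial sum of the resulting lengths, with $u_0=1$.

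**Lemma 7.** If $H\ge3$ and $f$ is a linear combination of $u_0,\dots,u_{H-2}$, then $R^*_f\le\mathrm{PoI}(m+3H-4,2,H,K)\,R^\otimes_f$.

*Proof.* We build an MDP in which only the initial state has two actions. It contains a deterministic line $e_{H-2}\to\dots\to e_0$. State $e_0$ has reward one, and all other rewards are zero. From $e_0$ the process moves to a uniformly random switch state. An outcome of length $l$ then sends it to $e_{l-2}$. The switch rows are the only unknown rows, so the class is rectangular.

Entering $e_{H-2-t}$ at the second step gives expected utility $w_t=u_0+\dots+u_t$. Write $f=\sum_tc_tw_t$, and take a small $\gamma>0$. Action 1 leads to $e_{H-2-t}$ with probability $\gamma\max(c_t,0)$. Action 2 leads there with probability $\gamma\max(-c_t,0)$.

With the remaining probability, action $a$ enters its own line of $H-2$ states. This line leads to a uniformly random switch in $I_a$ at step $H$, whose outcome is observed but earns nothing. If $I_a$ is empty, the line ends in a self-loop. There are $m+3H-4$ states in total, and the utilities of the two actions differ by $\gamma f$.

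At $\gamma=0$, the observations are those of the probing game. For any policy and any $p$, the law of the history is within total variation distance $O(K\gamma)$ of its law at $\gamma=0$. Hence $R^*/\gamma\to R^*_f$ and $R^\otimes/\gamma\to R^\otimes_f$ as $\gamma\to0$. ∎

### 6.2 Dependence on the size of the MDP

*Proof of Theorem 2(a).* Let $m=S-3H+4$, which is at least $S/2$ because $S\ge H^2\ge6H-8$. Let $r$ be the largest odd integer with $2r\le H-2$. Then $H/7\le r\le\sqrt S/2$.

Switch $j$ produces length 2 with probability $p_j\in[0,1]$, and length 3 otherwise. Let $\bar p$ be the average of the $p_j$. Then $u_{2k}$ equals $\bar p^k$ plus a polynomial in $\bar p$ of lower degree. So Lemma 7 applies to $f=X^r$, where $X=2\bar p-1$. Take $I_1=I_2=\emptyset$.

The agent learns nothing, so its regrets at $X=1$ and $X=-1$ sum to $K$. Thus $R^*_f\ge K/2$.

Now take any product prior, and assume by symmetry that $\mathbb EX\le0$. Hoeffding's lemma gives $\mathbb Ee^{sX}\le e^{s^2/(2m)}$ for $s>0$. Also $\max(X,0)^r\le(r/(es))^re^{sX}$. With $s=\sqrt{rm}$, always playing action 2 has Bayesian regret at most $K(r/(em))^{r/2}$. The price is therefore at least
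$$\tfrac12(em/r)^{r/2}\ge\tfrac12S^{r/4}\ge\tfrac12S^{H/28}.\qquad∎$$

**Remark 1.** The MDPs in Lemma 7 have small absolute regret, but a polynomial loss also occurs when the regret is large. Take $H=3$. One action pays $1/2$. The other visits a uniformly random one of $m$ switches, and then pays one with probability $p_j\in[\frac12-\xi,\frac12+\xi]$, where $\xi=1/(8\sqrt K)$. By Pinsker's inequality, the two extreme MDPs give histories within total variation distance $1/2$. Hence $R^*\ge K\xi/4=\sqrt K/32$. The moment bound above, with $r=1$, gives $R^\otimes\le\sqrt{K/m}/8$.

### 6.3 Dependence on the number of episodes

Detecting a signal of unknown scale is harder than detecting one of known scale. In the next example, regret is significant only when two switches have the same scale. A product prior cannot make the two scales both uncertain and equal.

*Proof of Theorem 2(b).* Let $J$ be the largest integer with $J^{2J+1}\le K$. Then $\ln J=(1-o(1))\ln\ln K$, and we may assume that $J$ is large. Put $\xi_j=J^{-j}$.

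There are four switches, with parameters $x_1,\dots,x_4\in\{0,\xi_1,\dots,\xi_J\}$. A switch with parameter $x$ has three outcomes, with distribution
$$q_x=\Big(\tfrac13+x,\ \ \tfrac13-x-\xi_J\mathbb 1\{x>0\},\ \ \tfrac13+\xi_J\mathbb 1\{x>0\}\Big).$$
Bounding the divergence by $\chi^2$, and the Hellinger distance from below by its first term, gives
$$\mathrm{KL}(q_x\|q_0)\le18x^2,\qquad\sum_o\sqrt{q_x(o)q_0(o)}\le1-x^2/4.\tag{12}$$
Take $I_1=\{1,2\}$, $I_2=\{3,4\}$ and
$$f=x_3x_4\,\mathbb 1\{x_1=x_2=0\}-x_1x_2\,\mathbb 1\{x_3=x_4=0\}.$$

*Step 1: the game is an MDP.* Both $x$ and $\mathbb 1\{x=0\}$ are affine in $q_x$. So $f$ is a polynomial of degree four in the twelve outcome probabilities. Give the $k$th outcome the length $5^{13}+5^k$, for $k=1,\dots,12$. A sum $t$ of at most four lengths is below $5^{14}$, so it cannot be a sum of five or more. Its base-5 digits then determine its summands. Every monomial of degree at most four is thus a positive multiple of some $u_t$ with $t<5^{14}$. Lemma 7 applies whenever $H\ge H_0=5^{14}+2$, and it uses $3H$ states.

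*Step 2: $R^\otimes_f\le128$.* Fix a product prior $\otimes_j\beta_j$. For switch $j$, form the mixture likelihood ratio
$$T_j=\sum_x\beta_j(x)\prod_{o}\frac{q_x(o)}{q_0(o)},$$
where the product runs over the outcomes observed from that switch. Play action 1 if $T_1+T_2\le T_3+T_4$, and action 2 otherwise. We draw the observations of the two actions in advance, as two independent sequences.

Consider a model with $x_3=x_4=0$ and $x_1\ge x_2>0$. Along the second sequence, $(T_3+T_4)/2$ is a nonnegative martingale that starts at one. By Ville's inequality, its supremum $W$ satisfies $\mathbb E\ln W\le1$.

Put $y=2W/\beta_1(x_1)$. Action 1 can be played for the $(t+1)$th time only if, after $t$ plays, the likelihood ratio of $x_1$ to $0$ on switch 1 is at most $y$. Apply Markov's inequality to the inverse square root of this ratio. By (12), the event has probability at most $\sqrt y\,e^{-tx_1^2/8}$ given $W$. The expected number of plays of action 1 is therefore at most
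$$1+\frac8{x_1^2}\Big(1+\tfrac12\mathbb E\ln y\Big)\le\frac{16+4\ln(1/\beta_1(x_1))}{x_1^2}.$$
Each play costs $x_1x_2$, and $b\,(16+4\ln(1/b))\le16$ for $b\in(0,1]$. So these models contribute at most
$$16\sum_{x_2>0}\beta_2(x_2)\sum_{x_1\ge x_2}\frac{x_2}{x_1}\le32$$
to the Bayesian regret. Three further cases are symmetric, and all remaining models have $f=0$.

*Step 3: $R^*_f\ge(\ln J)/1000$.* Let $R=(\ln J)/1000$, and suppose that some policy has regret at most $R$ in every model. Run it in the model $(\xi_j,\xi_j,\xi_k,\xi_k)$. Let $C_1$ be $\xi_j^2$ times the number of plays of action 1 so far, and let $C_2$ be $\xi_k^2$ times the number of plays of action 2.

Since $K\xi_J^2\ge J\ge16R$, one of these totals reaches $8R$. By symmetry, we may assume that $C_2$ does so first with probability at least $1/2$ when $(j,k)$ is uniform. Fix a $k$ for which this holds on average over $j$.

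Write $\mathbb P_j$ for the law in this model, and $\mathbb P_0$ for the law in $(0,0,\xi_k,\xi_k)$. Let $\tau$ be the number of plays of action 1 before $C_2$ reaches $8R$, with $\tau=\infty$ if it never does. Put $t_j=8R/\xi_j^2$ for $0\le j\le J$. Under $\mathbb P_0$, the total $C_2$ is the accumulated regret. Hence
$$\mathbb P_0(\tau<\infty)\le\tfrac18,\qquad\frac1J\sum_{j=1}^J\mathbb P_j(\tau\le t_j)\ge\tfrac12.$$

The event $\{\tau\le t\}$ depends only on the first $\lfloor t\rfloor$ observations of action 1, and on randomness with the same law under $\mathbb P_j$ and $\mathbb P_0$. By (12), the divergence between the laws of these variables is at most $18\xi_j^2t$. For $t=t_{j-1}$ this is $144R/J^2$, so Pinsker's inequality gives $\mathbb P_j(\tau\le t_{j-1})\le1/4$ for large $J$.

The events $E_j=\{t_{j-1}<\tau\le t_j\}$ are disjoint. The average of $\mathbb P_j(E_j)$ is thus at least $1/4$, while the average of $\mathbb P_0(E_j)$ is at most $1/J$. By data processing and convexity, the binary divergence between these two averages is at most $18\xi_j^2t_j=144R$. Therefore $\frac14\ln J-\ln2\le144R$, which is false for large $J$.

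Lemma 7 now shows that the price is at least $(\ln J)/128000$. ∎

*Proof of the lower bound in Theorem 3.* The classes just constructed have four unknown rows. Given a prior with at most $N$ atoms, take the product of the uniform distributions on their rows. This product prior gives each atom mass at least $N^{-4}$. Regret is nonnegative, so $R^{(N)}\le N^4R^\otimes$ on these classes. ∎

## 7 Discussion and Conclusion

**Related work.** The game studied here is that of Buening et al. (2023), who build on Androulakis and Dimitrakakis (2014). Their minimax theorem needs mixtures of priors to be available to nature, as does that of Lattimore and Szepesvári (2019). Rectangular classes come from robust dynamic programming (Iyengar, 2005), where the objective is utility rather than regret. Goo and Hong (2026) analyse posterior sampling under arbitrary correlated priors. Their benchmark is the minimax rate over all tabular MDPs, whereas ours is the value of each given class.

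The closest general theory is that of the decision-estimation coefficient (Foster et al., 2021, 2023; Chen et al., 2024). It covers far more general models and does not restrict nature to product priors. Its upper and lower bounds differ in general by an estimation complexity, such as the log-cardinality or metric entropy of the class. For tabular classes, Theorem 3 leaves a gap of only $\log\log K$ in the number of episodes, at the cost of an exponential dependence on $H$.

Product and correlated distributions have also been compared in stochastic optimisation (Agrawal et al., 2012) and in communication complexity (Sherstov, 2010; Bottesch et al., 2015). We know of no earlier bound of this kind for the regret on general rectangular classes of MDPs.

Several of our tools are borrowed. Running a policy in a reference model outside the class, as in Lemma 1, follows the lower bounds of Foster et al. and Chen et al. Algorithm 1 minimises a ratio of regret to progress, in the spirit of information-directed sampling (Russo and Van Roy, 2014). Treating second-order transition errors as lower-order terms is familiar from Azar et al. (2017). Section 6.3 uses the mixture martingales of Robbins (1970) and the iterated-logarithm cost of sequential testing found by Farrell (1964). It also draws on the bounded-regret phenomenon studied by Bubeck et al. (2013). The peeling argument in the appendix is standard (Garivier and Cappé, 2011).

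**Conclusion.** On rectangular classes of episodic tabular MDPs with known rewards, product priors capture the growth of the minimax regret in $K$ up to a factor $\log\log K$, and this factor cannot be improved. The loss in the size of the problem is polynomial if we allow logarithmic factors and an additive term. As a pure ratio, it can be exponential in the episode length. The upper bounds let nature choose arbitrary marginals, so they do not show that Dirichlet marginals suffice. They bound the part of the loss that is due to independence itself.

## A Omitted proofs

**Lemma 8.** Fix a data set and $\varepsilon\in(0,1]$. Let $\lambda=\varepsilon/(33n^2S)$ and $b_i=\lfloor\lambda N_i\rfloor$, and let $X_{i,1},X_{i,2},\dots$ be independent draws from $\hat\mu_i$. With probability at least $7/8$, simultaneously for all $\mu$ and all $t_i\le b_i$,
$$\prod_i\prod_{j\le t_i}\frac{\mu_i(X_{i,j})}{\hat\mu_i(X_{i,j})}\ge e^{-1-\varepsilon D(\mu)}.$$

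*Proof.* Let $c_{i,t}(s')$ count the occurrences of $s'$ among the first $t$ draws for pair $i$. Consider the event that, for all $i$, all $t\le b_i$ and all $s'$ in the support of $\hat\mu_i$,
$$c_{i,t}(s')\le16nSb_i\,\hat\mu_i(s'),\qquad\sum_{s''\in\operatorname{supp}\hat\mu_i}\frac{(c_{i,t}(s'')-t\hat\mu_i(s''))^2}{\hat\mu_i(s'')}\le16nSb_i.$$
By Markov's inequality and a union bound, the first condition fails with probability at most $1/16$. The sum in the second condition is a submartingale in $t$ with mean at most $tS$. By Doob's inequality and a union bound, that condition also fails with probability at most $1/16$.

Work on this event. The claim is trivial if $D(\mu)=\infty$, so assume otherwise. Fix $i$ with $b_i\ge1$, and write $k_i=\mathrm{KL}(\hat\mu_i\|\mu_i)$. On the support of $\hat\mu_i$, decompose
$$\ln(\hat\mu_i/\mu_i)=v+\psi,\qquad v=2\big(1-\sqrt{\mu_i/\hat\mu_i}\big).$$
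Then $\psi\ge0$, because $-\ln z\ge1-z$. Under $\hat\mu_i$, the mean of $v$ is $\sum_{s'}(\sqrt{\hat\mu_i(s')}-\sqrt{\mu_i(s')})^2\ge0$. So the means of $v$ and $\psi$ both lie in $[0,k_i]$, and $\mathbb Ev^2\le4\mathbb Ev\le4k_i$.

The first condition gives $\sum_{j\le t}\psi(X_{i,j})\le16nSb_ik_i$. The second condition and Cauchy–Schwarz give
$$\sum_{j\le t}v(X_{i,j})\le b_ik_i+8\sqrt{nSb_ik_i}\le(1+16n^2S)\,b_ik_i+1/n.$$
The two sums together are at most $33n^2Sb_ik_i+1/n\le\varepsilon D_i(\mu_i)+1/n$. Summing over $i$ proves the claim. ∎

**Lemma 9.** In the notation of Lemma 6, $\mathbb Ee^{2\theta D^*}\le4$. Moreover, there is a random variable $Z\ge1$ with $\mathbb EZ^4\le(\ln(Q+nS+1)+3)^4$ for which (6), (7) and (8) hold.

*Proof.* Read the transitions of each pair from an i.i.d. sequence drawn in advance. Let $\mathrm{kl}$ denote the binary divergence. For Bernoulli sample means $\hat p_N$, the maximal Chernoff inequality states that
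$$\mathbb P\big(\exists N\ge N_0:\ \mathrm{kl}(\hat p_N,p)\ge x/N_0\big)\le2e^{-x}.$$
Apply it to every $(i,s')$ and every power of two $N_0\le KH$. Since $\mathrm{KL}(\hat\mu_i\|\mu_i)\le\sum_{s'}\mathrm{kl}(\hat\mu_i(s'),\mu_i(s'))$, we obtain
$$\mathbb P\big(D^*>2nS(b+x)\big)\le e^{-x},\qquad b=\ln(2nS\log_2(2KH))\ge1.$$
As $\theta=1/(8nSb)$, the variable $2\theta D^*$ is stochastically dominated by $(1+X)/2$, where $X$ is standard exponential. Hence $\mathbb Ee^{2\theta D^*}\le2\sqrt e<4$.

Next, let $O_\omega\le N_{i(\omega)}$ count the past episodes that began with $\omega$. Let $\tilde F_k\in[0,H]$ be the realised sum of $1/\bar N_i$ along episode $k$, with the counts taken at its start. Its conditional mean is $F_k$.

A random variable $V\in[0,1]$ satisfies $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}$ and $\mathbb Ee^{V/H}\le e^{(1+1/H)\mathbb EV/H}$. The exponentials of the following $nS+Q+1$ processes are therefore supermartingales that start at one:
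$$\frac{N_i(s')-(1+1/H)N_i\mu_i(s')}{H},\qquad\frac{M_\omega P_\mu(\omega)}2-O_\omega,\qquad\frac1H\sum_{j\le k}\Big(\frac{F_j}2-\tilde F_j\Big).$$
Let $Z$ be the maximum of one and their suprema. By Ville's inequality, $Z$ is stochastically dominated by $\ln(Q+nS+1)+X$. This gives the moment bound.

The first two processes give (6) and (7), where (6) is trivial if $N_i=0$. Finally, the $j$th visit to a pair $i$ occurs in an episode that starts with $\bar N_i\ge\max(1,j-H)\ge j/(H+1)$. Thus $\sum_k\tilde F_k\le n(H+1)(1+\ln(KH))$, and the third process gives (8). ∎
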